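# Optimal rates for locating a convex minimizer with limited feedback under Tsybakov noise condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramdas and Singh showed that if a convex function grows at least like $\|x-x^*\|^\kappa$, then $T$ noisy gradients locate $x^*$ to accuracy $T^{-1/(2\kappa-2)}$ in every dimension $d$. Their method sees each answer before making its next query. We determine how far this feedback can be reduced. For every $d$, every $\kappa>1$ and every number $K$ of rounds, we prove a lower bound on the point-error and match it up to logarithmic factors, for both first and zeroth order oracles. The hardest sublevel sets are needles. With gradients, needles are strictly harder than balls exactly when $d\ge4$. With function values, they behave like sets of dimension $d-1+1/\kappa$. The optimal point-error is in general polynomially smaller than the $\kappa$-th root of the optimal function-error. Recovering the sequential first order rate takes $(1+o(1))\log\log T/\log(1+\frac{2\kappa-2}{d})$ rounds.

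## 1. Introduction and problem setup

Let $S\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most $1$. Fix $\kappa>1$ and $0<\lambda\le1/(\kappa+1)$. Following Ramdas and Singh (2013), let $\mathcal F^\kappa$ consist of the $1$-Lipschitz convex functions on $S$ that satisfy the Tsybakov noise condition (TNC)
$$f(x)-f(x^*)\ge\tfrac\lambda2\|x-x^*\|^\kappa\qquad(x\in S).$$

A zeroth order oracle returns an unbiased estimate of $f(x)$. A first order oracle also returns an unbiased estimate of a subgradient of norm at most $1$. Each estimate has total variance at most $1$, and each query uses fresh noise.

Ramdas and Singh proved that the optimal first order *point-error* $\|\hat x-x^*\|$ has exponent $1/(2\kappa-2)$, as in one-dimensional active learning. The optimal *function-error* $f(\hat x)-f(x^*)$ is its $\kappa$-th power. These exponents cannot be improved. However, their algorithm, a variant of that of Hazan and Kale (2011), uses of order $T$ rounds of feedback. How much of this feedback is needed?

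A *$K$-round method* makes at most $T$ queries in $K$ batches. Each batch may depend only on the answers to earlier batches. Define
$$\rho^*_{T,K}=\sup_{O,S}\ \inf_{M}\ \sup_{f\in\mathcal F^\kappa}\mathbb E\|\hat x-x^*\|,$$
where $O$ ranges over oracles of the given order and $M$ over $K$-round methods. Define $\epsilon^*_{T,K}$ in the same way for the function-error. Constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,\kappa,\lambda$.

To state the rates, put
$$\beta=2\kappa-2,\qquad\theta=\frac d{d+\beta},\qquad q(a)=1-\beta a.$$
Let $\alpha(x)=x/d$ for $x\le0$, let $\alpha(k)=(1-\theta^k)/\beta$ at integers $k\ge0$, and interpolate linearly. Then $\alpha$ is increasing and concave, and
$$d\,[\alpha(k)-\alpha(k-1)]=q(\alpha(k))\qquad(k=0,1,\dots).\tag{1}$$

**Theorem 1.** *Fix $d,K\ge1$. Up to powers of $\log T$, $\rho^*_{T,K}$ is of order $T^{-r}$, where*
$$r=\frac{\frac{d-1}2+d\,\alpha\!\left(K-\frac{d-1}2\right)}{1+(d-1)\kappa}\qquad\text{for first order oracles,}$$
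$$r=\frac1{2\kappa}\left[1-\left(\frac{d-1+1/\kappa}{d+1+1/\kappa}\right)^{K}\right]\qquad\text{for zeroth order oracles.}$$

The first order exponent equals $K/(1+(d-1)\kappa)$ while $K\le(d-1)/2$. After that it approaches $1/(2\kappa-2)$ geometrically. It equals $\alpha(K)$ when $d\le3$ and is strictly smaller when $d\ge4$.

Our bounds are explicit in $K$, so they also count the rounds needed for the sequential rates.

**Corollary 2.** *The least number of rounds that gives first order point-error $T^{-1/(2\kappa-2)}$, up to a power of $\log T$, is*
$$(1+o(1))\,\frac{\log\log T}{\log\left(1+\frac{2\kappa-2}d\right)}.$$
*For zeroth order point-error $T^{-1/(2\kappa)}$, the denominator is $\log\left(1+\frac2{d-1+1/\kappa}\right)$.*

The closest earlier work is by Duchi, Ruan and Yun (2018). They bound the batched function-error for Lipschitz convex functions and for smooth strongly convex functions, and their rates nearly reach the sequential ones after $O(d\log\log T)$ rounds. Our lower bound borrows their idea of nested regions, one for each round. Doubly logarithmic round counts also occur in batched bandits (Perchet et al., 2016), including under two-sided growth conditions (Liu, Shu and Wang, 2024). For smooth regression functions, the minimizer has been estimated from passive designs (Akhavan, Gogolashvili and Tsybakov, 2022) and from two-stage designs (Belitser, Ghosal and van Zanten, 2012).

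Two-sided growth makes sublevel sets roughly round, as does smoothness combined with strong convexity. The TNC is one-sided. It allows sublevel sets whose $d$ widths shrink at different speeds while their axes rotate. To our knowledge, the batched point-error has not been determined for this class, or even for nonsmooth strongly convex functions.

### 1.1 Summary of contributions

- We construct instances whose sublevel sets are first balls and then needles. They give the lower bounds in Theorem 1, and they are uniformly convex when $\kappa\ge2$.
- We match these bounds with one method, which needs neither $\kappa$ nor $\lambda$. The main step is to show that no other evolution of the $d$ widths is harder.
- We obtain the function-error as a by-product. Bounding it and then applying the TNC, which is optimal with unlimited feedback, loses a power of $T$. This happens for $d\ge3$ with gradients, and for all $d$ without them.

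## 2. From TNC to widths

Write $\mathbb B$ for the unit ball and $|\cdot|$ for volume. We use John's theorem (1948): a compact convex set contains an ellipsoid whose dilation by $d$ about its center contains the set. The ellipsoid is degenerate if the set is, and is centered if the set is symmetric.

For $f\in\mathcal F^\kappa$ define
$$L(\epsilon)=\{x\in S:f(x)\le f(x^*)+\epsilon\},\qquad N(\epsilon)=L(\epsilon)-L(\epsilon)+\epsilon\mathbb B.$$
For $s\ge1$, convexity gives
$$L(s\epsilon)-x^*\subset s(L(\epsilon)-x^*),\qquad N(\epsilon)\subset N(s\epsilon)\subset sN(\epsilon).\tag{2}$$
Let $w_i(\epsilon)$ be the radius of the largest centered $i$-dimensional ball in $N(\epsilon)$. Given a base $n>1$, define $a_i(e)$ for $e\ge0$ by
$$n^{-a_i(e)}=\min\{w_i(\epsilon),\epsilon^{1/\kappa}\},\qquad\epsilon=n^{-e}.$$

**Lemma 1.** *We have $a_i(0)=0$ and $e/\kappa\le a_1(e)\le\dots\le a_d(e)$. If $e'\le e$, then $0\le a_i(e)-a_i(e')\le e-e'$. Moreover $w_i(\epsilon)\asymp n^{-a_i(e)}$, and for $\tau\ge0$,*
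$$|N(\epsilon)+\tau\mathbb B|\asymp\prod_i\max\{n^{-a_i(e)},\tau\}.$$

*Proof.* The first two sentences follow from (2) and $w_1\ge\dots\ge w_d\ge\epsilon$. The TNC gives $w_1(\epsilon)\lesssim\epsilon^{1/\kappa}$, so the truncation changes widths only by constant factors. For an ellipsoid, the $w_i$ are the semi-axes, and John's theorem gives the volume formula. ∎

The level $e$ controls the function-error, and $a_1(e)$ controls the point-error.

### 2.1 Making it transparent in one round

The following calculation is motivation only and is not used in the proofs.

To hide a displacement $\rho$ of the minimizer, we must change the function by about $\rho^\kappa$ on a region of length $\rho$. The width $w$ of that region can lie anywhere in $[\rho^\kappa,\rho]$. About $T\rho w^{d-1}$ nonadaptive queries hit a randomly placed region of this shape. Each sees a gradient change of order $\rho^\kappa/w$. The total information is therefore about
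$$T\rho^{2\kappa+1}w^{d-3}.$$
For $d<3$, a ball hides the most. For $d>3$, the thinnest needle does. Without gradients the information is about $T\rho^{2\kappa+1}w^{d-1}$, so a needle is always best.

With several rounds, one must also decide when to switch from balls to needles. Suppose that $m$ directions become thin, and put $D_m=m+(d-m)/\kappa$. We will reach the level
$$E_K(m)=\begin{cases}\dfrac{m/2+d\,\alpha(K-m/2)}{D_m}&\text{(first order)},\\[3mm]\dfrac12\left[1-\left(\dfrac{D_m}{D_m+2}\right)^K\right]&\text{(zeroth order)}.\end{cases}$$
The exponent in Theorem 1 is $E_K(d-1)/\kappa$, and the function-error exponent is $E_K(d)$. For example, with gradients, $\kappa=2$ and $d=5$, the exponents are as follows.

| | $K=1$ | $K=2$ | $K=3$ | $K\to\infty$ |
|---|---|---|---|---|
| Square root of the function-error | $1/10$ | $1/5$ | $2/7$ | $1/2$ |
| **Point-error** | $1/9$ | $2/9$ | $19/63$ | $1/2$ |
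| Lower bound from balls alone, $\alpha(K)$ | $1/7$ | $12/49$ | $109/343$ | $1/2$ |

## 3. Lower bounds using needles

**Theorem 3.** *For either oracle order and all $T,K\ge1$,*
$$\rho^*_{T,K}\ge(CK)^{-CK}\,T^{-E_K(d-1)/\kappa},\qquad\epsilon^*_{T,K}\ge(CK)^{-CK}\,T^{-E_K(d)}.$$
*This holds even if every round may use $T$ queries.*

We build a random function with $K+1$ nested layers, so that round $k$ learns almost nothing about the layers after the $k$-th. We take $S=\frac12\mathbb B$. The oracle adds $\mathcal N(0,1)$ noise to the value and independent $\mathcal N(0,I/d)$ noise to the least-norm subgradient.

### 3.1 Proof of Theorem 3 for first order oracles

Take $m=d-1$ for the point-error and $m=d$ for the function-error. Let $J=\max\{0,K-\lfloor m/2\rfloor\}$, and set
$$e_k=\kappa\alpha(k)\quad(0\le k\le J),\qquad e_k=e_{k-1}+\frac{q(\alpha(J))}{D_m}\quad(J<k\le K).$$
Then
$$D_me_K=\tfrac m2+d\alpha(J)+\left(K-J-\tfrac m2\right)q(\alpha(J)).$$
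Either $J=0$ and $K\le m/2$, or $K-J-m/2\in\{0,-\frac12\}$. In both cases (1) gives $e_K=E_K(m)$.

Choose $\xi\asymp1/K$ with $(1+\xi)^\kappa-1+2\xi<1/(2K)$. In particular $\xi<1/4$. Let $0<\zeta\le\xi$ be fixed later, and let $P$ project onto the last $m$ coordinates. Define
$$\epsilon_k=\zeta^{\kappa k}T^{-e_k},\qquad s=\epsilon_J^{1-1/\kappa},\qquad\varphi(x)=\|x\|^\kappa+s\|Px\|,\qquad V_k=\{\varphi<\epsilon_k\}.$$
The function $\varphi$ is even and convex, and $\varphi(tx)\le t^\kappa\varphi(x)$ for $t\ge1$. Hence $V_{k+1}\subset\xi V_k$.

Let $Q_k$ be the centered box with half-widths $\epsilon_k^{1/\kappa}$ in the first $d-m$ coordinates and $\min\{\epsilon_k^{1/\kappa},\epsilon_k/s\}$ in the others. Then $Q_k/(2d)\subset V_k\subset Q_k$. The ratio $|Q_k|/|Q_{k-1}|$ equals $(\epsilon_k/\epsilon_{k-1})^{d/\kappa}$ for $k\le J$, and $(\epsilon_k/\epsilon_{k-1})^{D_m}$ for $k>J$. With $\sigma_k=\max\{\epsilon_k^{1-1/\kappa},s\}$, the choice of $e_k$ therefore gives
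$$T\sigma_k^2\,\frac{|V_k|}{|V_{k-1}|}\lesssim\zeta\qquad(1\le k\le K).\tag{3}$$

Let $z_0=0$, and draw the increments $z_{k+1}-z_k$ independently and uniformly from $\xi V_k$, for $0\le k\le K$. Put $B_k=z_k+V_k$ for $k\le K$, and $B_{K+1}=\{z_{K+1}\}$. Thus
$$B_{k+1}\subset z_k+2\xi V_k\subset B_k.$$
For $1\le k\le K+1$ define
$$\phi_k(x)=\Big(1-\frac{k-1}{2K}\Big)\varphi(x-z_k)+2\xi\sum_{1\le j<k}\epsilon_j,\qquad f_k=\frac{\max_{j\le k}\phi_j}{\kappa+1}.$$
The hard function is $f=f_{K+1}$.

**Lemma 2.** *The function $f$ belongs to $\mathcal F^\kappa$ and has minimizer $z_{K+1}$. For $k\le K$, the mean oracle answers for $f$ and $f_k$ agree outside $B_k$, and differ by at most $C\sigma_k$ inside $B_k$. Their values differ by at most $C\epsilon_k$.*

*Proof.* On $B_{k+1}$ we have $\varphi(x-z_k)<2\xi\epsilon_k$, so $\phi_k<\phi_{k+1}$ there.

If $x\notin B_k$, write $z_k-z_{k+1}=\xi v$ with $v\in V_k$. Then
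$$\varphi(x-z_{k+1})\le(1+\xi)^\kappa\varphi\Big(\frac{x-z_k+\xi v}{1+\xi}\Big)\le(1+\xi)^\kappa\varphi(x-z_k).$$
Also $\epsilon_k\le\varphi(x-z_k)$. The choice of $\xi$ now gives $\phi_{k+1}(x)<\phi_k(x)$. Since the sets $B_j$ are nested, $f=f_k$ near every point outside $B_k$.

Inside $B_k$, only pieces with $j\ge k$ are active in either function, and for these $x-z_j\in2V_k$. Their subgradients have norm at most $C\sigma_k$. Their values lie within $C\epsilon_k\le C\sigma_k$ of one another.

At $z_{K+1}$ the last piece is active, so
$$f(x)-f(z_{K+1})\ge\frac{\varphi(x-z_{K+1})}{2(\kappa+1)}.\tag{4}$$
All centers lie in $2\xi V_0\subset S$. Each $\phi_k$ is therefore $(\kappa+1)$-Lipschitz on $S$, and $f\in\mathcal F^\kappa$. ∎

Let $\mathbb P$ be the joint law of the centers and the run on $f$. Let $\mathbb Q$ be the corresponding law when round $k$ is answered using $f_k$ instead.

Under $\mathbb Q$, the queries of round $k$ and the center $z_{k-1}$ are jointly independent of $z_k-z_{k-1}$. So each of these queries lies in $B_k$ with probability at most $|V_k|/|\xi V_{k-1}|$. The chain rule for the KL divergence, Lemma 2 and (3) give
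$$\mathrm{KL}(\mathbb Q,\mathbb P)\lesssim K\zeta\xi^{-d}.$$
Take $\zeta=\xi^d/(CK)$, so that this divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Under $\mathbb Q$, the pair $(\hat x,z_K)$ is independent of the last increment. This has two consequences.

- If $m=d-1$, the first coordinate of that increment has density at most $C/(\xi\epsilon_K^{1/\kappa})$, by comparison with $Q_K$. So $\|\hat x-z_{K+1}\|\ge\xi\epsilon_K^{1/\kappa}/C$ with probability at least $3/4$.
- With probability at least $3/4$, we have $\hat x-z_{K+1}\notin(\xi/4)V_K$. By (4), the function-error is then at least $\xi^\kappa\epsilon_K/C$.

Each event has $\mathbb P$-probability at least $1/2$. Substituting $\xi$ and $\epsilon_K$ proves both bounds. ∎

For $\kappa\ge2$, the function $\|x\|^\kappa$ is $\kappa$-uniformly convex. This property survives adding convex functions and taking maxima. The lower bounds therefore also hold for uniformly convex functions, including strongly convex ones.

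### 3.2 Derivative-Free Lower Bounds

Use the same construction with $J=0$, $e_0=0$ and
$$D_m(e_k-e_{k-1})=1-2e_k.$$
Then $e_K$ is the zeroth order value of $E_K(m)$. Only values are observed, so Lemma 2 lets us replace $\sigma_k$ by $\epsilon_k$. With this replacement (3) holds, and the rest of the proof is unchanged. This completes the proof of Theorem 3.

## 4. Upper Bounds using Level-Set Sampling

Let $T\ge3$ and $\mathcal L=K\log T$.

**Theorem 4.** *For either oracle order, every $S$ and every $f\in\mathcal F^\kappa$, Algorithm 1 below satisfies*
$$\mathbb E\|\hat x-x^*\|\lesssim(\mathcal L^5/T)^{E_K(d-1)/\kappa},\qquad\mathbb Ef(\hat x)-f(x^*)\lesssim(\mathcal L^5/T)^{E_K(d)}.$$

The bounds are trivial when $T\lesssim\mathcal L^5$, so assume otherwise. Translate $S$ to contain $0$, and let $\Pi$ be the projection onto $S$. For a Lipschitz function $h$ on $S$, define
$$\mathcal Dh(x)=\begin{cases}\nabla(h\circ\Pi)(x)&\text{(first order)},\\h(\Pi x)-h(0)&\text{(zeroth order)}.\end{cases}$$

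For almost every $x\in\mathbb R^d$, at most two queries give an unbiased estimate $Y$ of $\mathcal Df(x)$ with $\mathbb E\|Y\|^2\le3$. This is clear for values. For gradients, let $g$ be any subgradient at $\Pi x$. The function $y\mapsto f(\Pi y)-\langle g,\Pi y\rangle$ is minimized at $x$. Hence $\mathcal Df(x)=\Pi'(x)^\top g$ wherever both $\Pi$ and $f\circ\Pi$ are differentiable.

Let $U$ be uniform on $\mathbb B$, and write $h_A(z)=\mathbb Eh(\Pi(z+AU))$. A *test* is a functional
$$\Lambda h=h_A(z)-h_A(z'),$$
where all entries of $A,z,z'$ are multiples of $T^{-K}/(2d)$ in $[-30d,30d]$. There are $e^{O(\mathcal L)}$ tests.

For a distribution $\nu$ with a density, let $|\Lambda|_\nu$ be the least constant such that $|\Lambda h|\le|\Lambda|_\nu\|\mathcal Dh\|_{L^2(\nu)}$ for all Lipschitz $h$. If it is finite, the Riesz representation theorem gives a function $v$ with
$$\Lambda h=\int\langle v,\mathcal Dh\rangle\,d\nu,\qquad\|v\|_{L^2(\nu)}=|\Lambda|_\nu.$$
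For $X\sim\nu$, the variable $\langle v(X),Y\rangle$ then has mean $\Lambda f$ and variance at most $3|\Lambda|_\nu^2$.

From $M\gtrsim\log(1/\delta)$ samples of variance $\sigma^2$, the median of means has error $O(\sigma\sqrt{\log(1/\delta)/M})$ with probability $1-\delta$ (Nemirovski and Yudin, 1983). Thus $\lfloor T/(2K)\rfloor$ samples estimate all tests simultaneously to the tolerances
$$C_d\,|\Lambda|_\nu\,\mathcal L/\sqrt T,\tag{5}$$
except with probability $T^{-K}/K$. Here $C_d$ depends only on $d$.

> **Algorithm 1: Level-Set Sampling** (domain $S$, budget $T$, rounds $K$)
>
> Set $\Delta_0\equiv1$ on $S$. For $k=1,\dots,K$:
>
> 1. For each power of two $\eta\in[T^{-K},76]$ for which $G_\eta=\{\Delta_{k-1}\le\eta\}$ is nonempty, pick $y_\eta\in G_\eta$. Let $\nu_k$ be the equal mixture of the uniform distributions on the sets $y_\eta+400d^2(G_\eta-G_\eta+\eta\mathbb B)$.
> 2. Sample $\lfloor T/(2K)\rfloor$ points from $\nu_k$, query in one batch, and estimate every test with $|\Lambda|_{\nu_k}<\infty$.
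> 3. Let $\mathcal H_k$ consist of the $1$-Lipschitz convex functions on $S$ that agree with all the estimates to within (5).
> 4. Set $\Delta_k(x)=\sup_{h\in\mathcal H_k}[h(x)-\min_Sh]$, or $\Delta_k\equiv1$ if $\mathcal H_k$ is empty.
>
> **Output:** a minimizer of $\Delta_K$.

Each $\Delta_k$ is convex and Lipschitz, with values in $[0,1]$.

### 4.1 Proof of Theorem 4

We work on the event that $f\in\mathcal H_k$ for every $k$, which has probability at least $1-T^{-K}$. Normalize $f(x^*)=0$. Then $f\le\Delta_k$ for all $k$.

For $\epsilon\le1$, John's theorem gives a point $u_\epsilon$ and a centered ellipsoid $W_\epsilon$ with
$$u_\epsilon+3W_\epsilon\subset L(\epsilon)\subset u_\epsilon+3dW_\epsilon.$$
Say that round $k$ *resolves* $\epsilon$ if $\Delta_k\le38\epsilon$ on $u_\epsilon+W_\epsilon$. Round $0$ resolves $\epsilon=1$.

Apply Lemma 1 with $n=T/(C\mathcal L^5)\ge2$, where $C$ is sufficiently large. For $e'\le e$, define the cost
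$$\Phi(e',e)=\max_{a_1(e)\le t\le e}\Big\{\sum_i\big[\min(a_i(e),t)-\min(a_i(e'),t)\big]+2(e-t)\Big\}$$
for first order oracles, and
$$\Phi(e',e)=\sum_i[a_i(e)-a_i(e')]+2e$$
for zeroth order oracles.

**Lemma 3.** *Let $0\le e'\le e\le K$ and $\Phi(e',e)\le1$. If round $k-1$ resolves $\epsilon'=n^{-e'}$, then round $k$ resolves $\epsilon=n^{-e}$.*

*Proof.* Write $N=N(\epsilon)$, $N'=N(\epsilon')$, $u=u_\epsilon$ and $W=W_\epsilon$.

*Step 1: the design covers the previous level set.* Take the power of two $\eta\in[38\epsilon',76\epsilon')$. Then $u_{\epsilon'}+W_{\epsilon'}\subset G_\eta\subset L(76\epsilon')$. By (2),
$$\tfrac1{3d}N'\subset G_\eta-G_\eta+\eta\mathbb B\subset76N',\qquad y_\eta-x^*\in76N'.$$
The mixture has $O(\mathcal L)$ components. So $\nu_k$ has density at least $1/(C\mathcal L|N'|)$ on $x^*+(20d+5)N'$.

*Step 2: the relevant tests are accurate.* Write $W=A_0\mathbb B$ with $A_0$ positive semidefinite. Choose a grid matrix $A$ with $\|A-A_0-\epsilon I\|\le\epsilon/2$. Comparing support functions gives $N/C\subset A\mathbb B\subset2N$.

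Let $z,z'$ be grid points within $\epsilon/2$ of $u+120dW$. They lie in $x^*+(20d+2)N$. We claim that the resulting test satisfies
$$|\Lambda|_{\nu_k}\lesssim\mathcal L^{3/2}\epsilon\sqrt n.\tag{6}$$

For zeroth order oracles, the laws of $z+AU$ and $z'+AU$ have densities at most $C\mathcal L|N'|/|N|$ with respect to $\nu_k$. By Lemma 1 and $\Phi\le1$, this is at most $C\mathcal Ln\epsilon^2$. Cauchy–Schwarz gives (6).

For first order oracles, we integrate the gradient along paths, as in proofs of Poincaré inequalities. Suppose that $\|X-X'\|\le b$, and that for each $s\in[0,1]$ the vector $(1-s)X+sX'$ has density at most $R$ with respect to $\nu_k$. Integration along the segment and Cauchy–Schwarz give
$$|\mathbb Eh(\Pi X)-\mathbb Eh(\Pi X')|\le b\sqrt R\,\|\mathcal Dh\|_{L^2(\nu_k)}.\tag{7}$$

Let $\tau_j=2^j\epsilon$ for $0\le j\le J$, where $\tau_J\le w_1(\epsilon)<2\tau_J$. Let $U_j$ be uniform on $N'\cap\tau_j\mathbb B$, independently of one another and of $U$. Join $z+AU$ to $z'+AU$ through the chain
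$$z+AU+U_0,\ \dots,\ z+AU+U_J,\ z'+AU+U_J,\ \dots,\ z'+AU+U_0.$$
There are $O(\mathcal L)$ steps, all inside the region covered in Step 1. A step at scale $\tau=\tau_j$ has length at most $C\tau$.

Every interpolant in such a step has Lebesgue density at most $C/|N+(N'\cap\tau\mathbb B)|$. For the first and last steps, this follows from the summand $AU$ alone, since $\epsilon\mathbb B\subset N$. In the other steps, one of the variables $U_j$ involved has coefficient at least $1/2$, and Lemma 5 in the Appendix applies.

Since $N\subset N'$, we have $(N+\tau\mathbb B)\cap N'\subset N+2(N'\cap\tau\mathbb B)$. Lemma 5 therefore also gives
$$|N+(N'\cap\tau\mathbb B)|\gtrsim\frac{|N+\tau\mathbb B|\,|N'|}{|N'+\tau\mathbb B|}.$$
So (7) applies with
$$b^2R\lesssim\mathcal L\,\tau^2\frac{|N'+\tau\mathbb B|}{|N+\tau\mathbb B|}\lesssim\mathcal L\,\epsilon^2n^{\Phi(e',e)},$$
where the last step is Lemma 1. Summing over the chain proves (6). By the choice of $n$, the tolerance (5) is at most $\epsilon/2$.

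*Step 3: accurate tests resolve the level.* Let $h\in\mathcal H_k$. Then $|\Lambda h-\Lambda f|\le\epsilon$ for the tests in Step 2. Replacing $A_0$ by $A$ and a center by a nearby grid point changes each of the four averages by at most $2\epsilon$. After adding a constant to $h$, we thus have
$$|h_{A_0}-f_{A_0}|\le9\epsilon\quad\text{on }u+120dW.$$
For $z\in u+2W$ we have $z+W\subset L(\epsilon)$. Jensen's inequality gives $h(z)\le h_{A_0}(z)\le10\epsilon$.

Now let $y\in S\cap(u+240dW)$ and $z=(y+u)/2$. The set $z+W=\frac12y+\frac12(u+2W)$ lies in $S$, so
$$f(z)\le f_{A_0}(z)\le h_{A_0}(z)+9\epsilon\le\tfrac12h(y)+14\epsilon.$$
In particular $h(y)\ge-28\epsilon$.

By (2), $L(19\epsilon)\subset u+117dW$. If $y$ lies on the relative boundary of $u+240dW$, it follows that $f(z)>19\epsilon$, and so $h(y)>10\epsilon\ge h(u)$. By convexity, $h$ keeps increasing along the ray from $u$ beyond $y$. Since $S=L(1)$ lies in the affine hull of $L(\epsilon)$, we conclude that $\min_Sh\ge-28\epsilon$. Hence $\Delta_k\le38\epsilon$ on $u+W$. ∎

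Set $e_0=0$, and let $e_k$ be the least $e\ge e_{k-1}$ with $\Phi(e_{k-1},e)=1$. This is well defined, because $\Phi$ is continuous, $\Phi(0,0)=0$, $\Phi(e,e)\le\Phi(e',e)$ and $\Phi(e',e)\ge e-e'$. The last inequality also gives $e_k\le k$.

By Lemma 3, round $K$ resolves $n^{-e_K}$. Write $\ell_k=a_1(e_k)$. Using (2) and Lemma 1,
$$f(\hat x)\le38\,n^{-e_K},\qquad\|\hat x-x^*\|\lesssim n^{-\ell_K}.$$
The failure event adds at most $T^{-K}\le n^{-e_K}$ to either expectation. Theorem 4 now follows from the next lemma, which says that the instances of Section 3 are the slowest possible.

**Lemma 4.** *We have $\ell_K\ge E_K(d-1)/\kappa$ and $e_K\ge E_K(d)$.*

*Proof for zeroth order oracles.* For $m\in\{d-1,d\}$ put $v_k=(d-m)\ell_k+me_k$, so that $v_k\ge D_me_k$. Lemma 1 and $\Phi(e_{k-1},e_k)=1$ give
$$v_k-v_{k-1}\ge1-2e_k\ge1-2v_k/D_m.$$
Hence $v_K\ge D_mE_K(m)$. For $m=d$ we have $v_K=de_K$, and for $m=d-1$ we have $v_K\le\kappa D_{d-1}\ell_K$. ∎

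The first order case is harder, because the maximizing scale $t$ can move in either direction between rounds. It is proved in the Appendix.

*Proof of Theorem 1 and Corollary 2.* Theorems 3 and 4 give Theorem 1. Let $\vartheta=\theta$ for first order oracles, and $\vartheta=D_{d-1}/(D_{d-1}+2)$ for zeroth order oracles. The exponent $r$ falls short of its limit by an amount of order $\vartheta^K$.

For $K=\lceil\log\log T/\log(1/\vartheta)\rceil$, this costs only a constant factor in Theorem 4. If $K$ is at most $1-\varepsilon$ times that value, the cost in Theorem 3 is $\exp(\Omega(\log^\varepsilon T))$. This dominates both $(CK)^{CK}$ and every power of $\log T$. ∎

## 5. Discussion and future work

The rates of Ramdas and Singh survive, up to logarithms, when the number of rounds falls from order $T$ to order $\log\log T$. Corollary 2 gives the leading constant, below which they fail. For fixed $\kappa$, this constant grows linearly in $d$. So the agreement with one-dimensional active learning requires more feedback as the dimension grows.

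Their view that growth at the optimum is the relevant assumption is supported in one respect: global uniform convexity improves none of our exponents. However, the slowest-growing function is no longer the hardest. A function that is steep in all directions but one is harder to search, because few queries in a batch reach its valley.

Three questions remain. We have not found the exact logarithmic factors. Our constants grow at least exponentially with $d$, so the results concern fixed dimension. Finally, Algorithm 1 is not computationally efficient, and we do not know a practical method with the same exponents.

## Appendix

### Section 4: a volume inequality

The following is a standard inequality of Rogers–Shephard (1958) type.

**Lemma 5.** *For origin-symmetric convex bodies $F,G$,*
$$|F||G|\le|F\cap G|\,|F+G|\le4^d|F||G|.$$
*The sum of independent uniform points of $F$ and $G$ has density at most $4^d/|F+G|$.*

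*Proof.* If $H=F\cap(x+G)$, then $(H-H)/2\subset F\cap G$. The Brunn–Minkowski inequality gives $|H|\le|F\cap G|$. Thus $1_F*1_G\le|F\cap G|$, and integrating over $F+G$ gives the first inequality. On $F+G$ we also have $1_{2F}*1_{2G}\ge|F\cap G|$, which gives the second. The density in question is $1_F*1_G/(|F||G|)$. ∎

### Section 4: proof of Lemma 4 for first order oracles

Write $a_{k,i}=a_i(e_k)$, and let $t_k\ge\ell_k$ attain the maximum in $\Phi(e_{k-1},e_k)$. Define
$$\gamma_k=e_k-\tfrac12,\qquad\pi_k=t_k-\gamma_k,\qquad p_{k,i}=a_{k,i}-\gamma_k,$$
and the possibly empty intervals $I_{k,i}=(a_{k-1,i},\min(a_{k,i},t_k)]$. By Lemma 1, $p_{k,i}$ is nonincreasing in $k$. Since $\Phi(e_{k-1},e_k)=1$ and $e_k\le\kappa\ell_k$,
$$\sum_i|I_{k,i}|=2\pi_k\ge2p_{k,1}\ge q(\ell_k).\tag{8}$$
If $e_K\ge\kappa/\beta$, both claims hold, because $E_K(m)<\kappa/\beta$. So assume $e_K<\kappa/\beta$. Then all $p_{k,i}$ and $\pi_k$ are positive.

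Add an artificial round $0$, with $a_{-1,i}=-1/d$, $e_{-1}=-\kappa/d$ and $t_0=0$. The properties above still hold. Think of each index $i$ as a separate copy of the real line, which we call an axis. Let round $k$ spread one unit of *mass* over its intervals $I_{k,i}$, with density $1/(2\pi_k)$. The total mass is $K+1$, and the intervals on each axis are disjoint.

**Lemma 6.** *If $b\ge\gamma_k$, then rounds $0,\dots,k$ put mass at most $(a_{k,i}-b)_+/(2p_{k,i})$ above $b$ on axis $i$.*

*Proof.* For $l\le k$, let $a=\max(a_{l-1,i},b)\ge\gamma_l$. Round $l$ contributes
$$\frac{(\min(a_{l,i},t_l)-a)_+}{2(t_l-\gamma_l)}.$$
As a function of $t_l$, this is largest at $t_l=a_{l,i}$. Now use $p_{l,i}\ge p_{k,i}$ and sum over $l$. ∎

Write $z^-=z-q(z)/d$. This map is affine, so (1) gives $\alpha^{-1}(z^-)=\alpha^{-1}(z)-1$ for $0\le z<1/\beta$.

**Lemma 7.** *If $-1/d\le z\le\ell_K$ and $z<1/\beta$, the total mass at or below $z$ is at most $1+\alpha^{-1}(z)$.*

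*Proof.* For $z\le0$, only round $0$ contributes, and its mass is $1+dz$. It therefore suffices to show that for $z>0$ the band $(z^-,z]$ has mass at most $1$.

Let $j$ be the first round with $\ell_j\ge z$, and let $s$ be its mass in the band. Later rounds put no mass there. Each nonempty $I_{j,i}$ starts at or above $\ell_{j-1}$ and ends at or above $\ell_j$. Hence $s\le(z-\ell_{j-1})/(\ell_j-\ell_{j-1})$, which is equivalent to
$$q(z)\le s\,q(\ell_j)+(1-s)\,q(\ell_{j-1}).$$
The band has total length $q(z)$ over all axes. By (8), round $j$ occupies length at least $s\,q(\ell_j)$, and earlier rounds have density at most $1/q(\ell_{j-1})$. So earlier rounds contribute at most $1-s$. ∎

**The function-error claim.** If $\gamma_K\ge0$, apply Lemmas 6 and 7 at the threshold $\gamma_K$. They give $K\le d/2+\alpha^{-1}(\gamma_K)$.

If $\gamma_K<0$, Lemma 6 with $b=0$ gives
$$K\le\sum_i\frac{a_{K,i}}{2(a_{K,i}-\gamma_K)}\le de_K,$$
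which is the same inequality. In both cases $e_K\ge\frac12+\alpha(K-d/2)=E_K(d)$.

The point-error claim needs a saving of half a round. It comes from the fact that numbers of rounds and of axes are integers.

**Lemma 8.** *Let $\gamma\ge\gamma_K$, let $0\le j\le K$ satisfy $\ell_j>\gamma$, and put $x_i=a_{j,i}-\gamma$. For every $P>0$,*
$$2(K-j)\le\frac{\ell_K-\ell_j}P+\sum_{i\ge2}\Big(1-\frac{x_i}{\max(P,p_{j,i})}\Big).\tag{9}$$
*Suppose also that $j<K$. Let $M$ consist of axis $1$ and all axes that receive mass after round $j$. Then $|M|\ge3$, and for $P=\max_{k>j}\pi_k$,*
$$2(K-j)\le\frac{\ell_K-\ell_j}P+\sum_{i\in M\setminus\{1\}}\Big(1-\frac{x_i}P\Big).\tag{10}$$

*Proof.* We consider only rounds after $j$. We have $a_{K,i}-a_{j,i}\le p_{K,i}-x_i$. By Lemma 6 with $b=a_{j,i}$, the mass on axis $i$ is at most
$$\tfrac12(1-x_i/p_{j,i})<\tfrac12.\tag{11}$$
In particular, $|M|\ge3$ if $j<K$.

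Let $s_i$ be the least $\pi_k$ among rounds with $I_{k,i}\ne\emptyset$, with $s_i=\infty$ if there are none. Fix $s$. Suppose that $R$ rounds have $\pi_k\le s$, and that $A$ axes $i\ge2$ have $s_i\le s$. These rounds put all their mass on these axes and on axis $1$. By (11), $2R<A+1$, and so $2R\le A$. Integrating over $s<P$ gives
$$2\sum_{k>j}(P-\pi_k)_+\le\sum_{i\ge2}(P-s_i)_+.$$
By (8), each round satisfies
$$2=\sum_i\frac{|I_{k,i}|}{\max(P,\pi_k)}+\frac{2(P-\pi_k)_+}P.$$
Summing over rounds, we get $2(K-j)\le(\ell_K-\ell_j)/P+\sum_{i\ge2}Z_i$, where
$$Z_i=\sum_{k>j}\frac{|I_{k,i}|}{\max(P,\pi_k)}+\frac{(P-s_i)_+}P.$$

Suppose that $s_i\le P$, and let round $k$ attain $s_i$. The intervals on axis $i$ have total length at most $(t_k-a_{j,i})+(e_K-e_k)\le s_i-x_i$. Hence $Z_i\le1-x_i/P$. This proves (10), since $Z_i=0$ outside $M$.

Suppose that $s_i>P$. Then (11) gives $Z_i\le1-x_i/p_{j,i}$. We also have $Z_i\le(p_{j,i}-x_i)/P$, which is at most $1-x_i/P$ when $p_{j,i}\le P$. This proves (9). ∎

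**The point-error claim for $d\le3$.** Since $t_k\ge\ell_k$ and $d-1\le2$,
$$1\le(\ell_k-\ell_{k-1})+(d-1)(t_k-\ell_{k-1})+2(e_k-t_k)\le d(\ell_k-\ell_{k-1})+\beta\ell_k.$$
Thus $\ell_K\ge\alpha(K)$. By (1), $\alpha(K)=E_K(d-1)/\kappa$ for these $d$.

**The point-error claim for $d\ge4$.** We may assume that $\ell_K<1/\beta$. Put
$$\gamma=\kappa\ell_K-\tfrac12,\qquad z=z_K=\frac{\ell_K+(d-1)\gamma}d.$$
Then $\gamma_K\le\gamma<z<\ell_K$, and the claim is equivalent to
$$K\le\frac{d-1}2+\alpha^{-1}(z).\tag{12}$$
We prove (12) by induction on $K$.

Suppose that $\gamma<0$, which includes the case $K=0$. Applying (9) with $j=0$ and $P=1/2$ gives $K\le(d-1)/2+dz$. This implies (12), because $\alpha^{-1}(z)\ge dz$.

Now let $\gamma\ge0$, and let $j\ge1$ be the first round with $\ell_j>\gamma$. If $j=K$, then
$$q(\ell_{K-1})\ge q(\gamma)=\kappa q(\ell_K)\ge(1+\beta/d)\,q(\ell_K).$$
The ratio $q(z_k)/q(\ell_k)=\kappa D_{d-1}/d$ does not depend on $k$, and $q(z^-)=(1+\beta/d)q(z)$. So $z_{K-1}\le z^-$, and (12) follows from the induction hypothesis.

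It remains to treat $j<K$. Let $\mathcal M$ be the total mass above $z^-$. By Lemma 7, it suffices to prove that
$$\mathcal M\le\frac{d+1}2.\tag{13}$$

Move the origin of every axis to $\gamma$, and divide all lengths, including $\pi_k$, $p_{k,i}$ and $q$, by $\ell_K-\gamma$. Masses are unchanged. Keeping the same symbols, we now have
$$\gamma=0,\qquad\ell_K=1,\qquad z=\frac1d,\qquad q(a)=2a+2\kappa(1-a).$$
Also $z^-=-\delta$, where
$$\delta=z+\beta z(1-z),\qquad d(z+\delta)=q(z).$$

Put $h_k=-\gamma_k$, so that $h_k\ge\kappa(1-\ell_k)$. Since $\ell_{j-1}\le0$, we have $\delta\le2\kappa/d\le h_{j-1}$. So Lemma 6 applies to the rounds before $j$ with $b=-\delta$. These rounds also have density at most $1/q_0$, where $q_0=q(\ell_{j-1})$.

Write $t=t_j$, and define $y$ by $q(y)=2\pi_j$. By (8), $y\le\ell_j\le t$. There are four cases.

*Case 1: $y\le z$.* All rounds up to $j$ have density at most $1/q(z)$. Take $P=q(z)/2$. The mass in $(-\delta,0]$ is at most $d\delta/q(z)$. Above $0$, the rounds up to $j$ put at most $\ell_j/q(z)$ on axis $1$. By Lemma 6 and the density bound, they put at most $a_{j,i}/(2\max(P,p_{j,i}))$ on axis $i$. Adding half of (9) gives
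$$\mathcal M\le\frac{d\delta+1}{q(z)}+\frac{d-1}2=\frac{d+1}2.$$

*A bound used in Cases 2 and 3.* From now on $y>z$. Call axis $i$ *near* if $a_{j-1,i}\le t$, and *far* otherwise. Axis $1$ is near. Put $\bar a_i=\min(a_{j,i},t)\ge y$. For $\omega\in[1/q_0,1/q(y)]$, define the nonincreasing function
$$G(a)=\omega(a+\delta)-a/q(y).$$
We claim that
$$\mathcal M-\frac{d+1}2\le\frac1{q(y)}-\omega q(y)+\sum_{\text{near}}G(\bar a_i)+\sum_{\text{far}}G(t)_+.\tag{14}$$

The mass of round $j$ above $-\delta$ is at most $1$. It is therefore at most $1-\omega q(y)$ plus $\omega$ times the length it occupies there. We assign this length term to the individual axes. We bound the later rounds by (9) with $P=\pi_j=t+h_j$.

A near axis is assigned at most $\omega(\bar a_i+\delta)$ for the rounds up to $j$. Including its term in half of (9), axis $1$ is assigned at most $1/q(y)+G(\bar a_1)$. Every other near axis is assigned at most $1/2+G(\bar a_i)$.

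A far axis receives nothing in round $j$. With $x=a_{j-1,i}>t$, Lemma 6 and (9) assign it at most
$$\frac{x+\delta}{2(x+h_{j-1})}+\frac{h_j}{2(x+h_j)}=:\frac12+\psi(x).$$
The function
$$2(x+h_{j-1})\psi(x)=\delta-h_{j-1}+h_j\frac{x+h_{j-1}}{x+h_j}$$
is nonincreasing, so $\psi(x)\le\psi(t)_+$. Also $\psi(t)\le G(t)$, because $2(t+h_{j-1})\ge2p_{j-1,1}\ge q_0$. Summing over the axes proves (14).

*Case 2: $y>z$ and $q_0\le q(y)q(z)$.* Take $\omega=1/q_0$. Then
$$dG(z)=\frac{q(z)}{q_0}-\frac1{q(y)}\ge0,$$
so $G(t)_+\le G(z)$. For a near axis,
$$\bar a_i-z\ge\frac{y-z}{y-\ell_{j-1}}(\bar a_i-\ell_{j-1})\ge\frac{y-z}{y-\ell_{j-1}}|I_{j,i}|.$$
These interval lengths sum to $q(y)$, and $G$ has slope $-\beta(y-\ell_{j-1})/(q_0q(y))$. The two sums in (14) therefore total at most $dG(z)-\beta(y-z)/q_0$. So the right side of (14) is at most
$$\frac{q(z)-q(y)-\beta(y-z)}{q_0}=0.$$

*Case 3: $z<y\le1-z$ and $q_0>q(y)q(z)$.* Take $\omega=y/((y+\delta)q(y))$. This is admissible, because $y/(y+\delta)\ge z/(z+\delta)=1/q(z)$. Now $G(y)=0$, so the right side of (14) is at most
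$$\frac1{q(y)}-\frac y{y+\delta}.$$
This is nonpositive exactly when $\delta\le y+\beta y(1-y)$, which holds for all $y\in[z,1-z]$.

*Case 4: $y>1-z$ and $q_0>q(y)q(z)$.* Take $M$ and $P$ as in (10). Let $\mu=|M|\in[3,d]$, and let $\bar a\ge y$ be the mean of $a_{j,i}$ over $M$.

Before round $j$, each axis outside $M$ receives mass at most $1/2$ above $-\delta$, by Lemma 6. The axes in $M$ together receive at most $\mu(\bar a+\delta)/q_0$. Counting round $j$ in full and using (10), we get
$$\mathcal M\le\frac{d+1}2+\frac{\mu(\bar a+\delta)}{q_0}-\frac{\mu\bar a-1}{2P}.\tag{15}$$

Every interval after round $j$ has length at most $h_j=\pi_j-t\le\kappa(1-y)$. Hence $2P\le\mu\kappa(1-y)$. By convexity in $\mu\in[2,d]$, and because $d\ge4$,
$$\frac1\mu+\frac\mu{2d}\le\frac12+\frac1d<y.$$
The ratio $(\bar a+\delta)/(\bar a-1/\mu)$ decreases in $\bar a$, so
$$2P\,\frac{\mu(\bar a+\delta)}{\mu\bar a-1}\le\kappa(1-y)\frac{\mu(y+\delta)}{y-1/\mu}\le2d\kappa(1-y)(y+\delta).$$
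Finally, $d(1-y)<1$, $\kappa\le q(z)$ and $d\delta\le q(z)$. The last expression is therefore at most
$$q(z)\,[2y+2\kappa(1-y)]=q(z)q(y)<q_0.$$
So (15) gives (13).

This proves (12), and completes the proof of Lemma 4. ∎
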